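# Recoverable Robust Two-Level Network Design: A Log-Squared Approximation Threshold for Recovery Costs Proportional to Secondary Costs

Claude

*Autonomous unpublished manuscript*

In the recoverable robust two-level network design problem, a spanning tree is fixed and a rooted part of it is upgraded before one of $K$ sets of primary customers is revealed. The missing upgrades are then bought at recovery prices. We study how well the problem can be approximated on general graphs with $n$ nodes. Let $N=n+K$.

Suppose that recovery costs are scenario independent and proportional to the secondary installation costs, while first-stage upgrade costs need not be proportional to either. We give a randomized $O(\log^2 N(\log\log N)^3)$-approximation algorithm, and we show that ratio $\log^{2-\varepsilon}N$ is impossible unless NP has quasi-polynomial Las Vegas algorithms. For arbitrary scenario-independent costs we obtain ratio $O(\log^4 N(\log\log N)^3)$. With just two different recovery cost vectors, ratio $n^{1-\varepsilon}$ is NP-hard. The main tool merges polynomially many rooted trees of length at most $R$ into one tree of the same graph, in which each of their node sets is connected at length $R\log^{2+o(1)}n$.

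*Key words:* network design, robust optimization, approximation algorithms, Steiner trees

---

## 1. Introduction

A telecommunication or power network is often laid out long before its operator learns which customers will ask for the better of two service levels. Links can be upgraded afterwards at a premium, but the layout can no longer be changed. Álvarez-Miranda et al. (2015) modeled this situation as the *Recoverable Robust Two-Level Network Design* (RRTLND) problem, using the framework of Liebchen et al. (2009). They proved NP-hardness on stars and designed a branch-and-cut algorithm, whose gaps grew with the number of scenarios. To our knowledge, no approximation guarantee for the problem has been published.

The difficulty is that all scenarios must be served inside one tree. A union of good Steiner trees contains cycles, and breaking a cycle can force a long detour on some scenario. Random spanning trees control such detours on average, but the objective charges for the worst scenario.

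### 1.1 Our Contribution and Outline of the Paper

We call an instance *aligned* if all scenarios have the same recovery cost vector $\ell$ and the secondary costs are $b=\beta\ell$ for some $\beta\ge0$. Up to rounding, the benchmark instances of Álvarez-Miranda et al. (2015) are aligned. Our main result is that the approximation threshold of aligned instances is $\log^{2\pm o(1)}N$, under the complexity assumption below. Write
$$\lambda(N)=\log^2N\,(\log\log N)^3 .$$

| Costs | Ratio achieved | Ratio excluded |
|---|---|---|
| aligned | $O(\lambda(N))$ (Theorem 4) | $\log^{2-\varepsilon}N$ (Theorem 2) |
| scenario independent | $O(\lambda(N)\log^2N)$ (Theorem 5) | $\log^{2-\varepsilon}N$ (Theorem 2) |
| scenario dependent | $2K+1$ (Theorem 1) | below $K/2$ for even $K\ge4$, and $n^{1-\varepsilon}$ (Theorem 1) |

The algorithms run in expected polynomial time. Theorem 2 assumes that NP has no quasi-polynomial Las Vegas algorithms, and the exclusions in the last row assume P $\neq$ NP.

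The central step is Theorem 3, which constructs a common spanning tree for a list of Steiner tree instances. For polynomially many scenarios with a common budget it loses a factor $O(\lambda(n))$. The best earlier bound for this task that we know of is $O(\log^7n)$, through the universal Steiner trees of Busch et al. (2023). Lowering the exponent to 2 is what makes the first row tight.

The problem is defined in §1.2, and the lower bounds are proved in §2. The spanning tree is constructed in §3. Aligned costs are treated in §4 and general scenario-independent costs in §5. Open questions are collected in §6.

### 1.2 The RRTLND Problem

**Definition** The input is a connected graph $G=(V,E)$ with a root $r$ and sets $P^1,\dots,P^K\subseteq V$ that contain $r$. Each edge has a secondary cost $b_e\ge0$, an upgrade cost $u_e\ge 0$, and recovery costs $\ell^k_e\ge u_e$. Its primary cost is $a_e=b_e+u_e$. For a tree $T$, let $T[S]$ be the smallest subtree containing $S\cup\{r\}$.

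A solution consists of a spanning tree $T$ and a subtree $Y\subseteq T$ containing $r$. Its cost is
$$b(T)+u(Y)+\max_k\ \ell^k\big(T[P^k]\setminus Y\big).$$
We write $(T^*,Y^*)$ for an optimal solution and $OPT$ for its cost. The condition $r\in Y$ is the one used in the integer programs of Álvarez-Miranda et al. (2015).

Let $\mathrm{St}_H(S)$ be the minimum $\ell$-length of a tree in $H$ containing $S$. In $H/Y$, the nodes of $Y$ are contracted into $r$. We use two standard facts. A minimum spanning tree of $S$ in the shortest-path metric has length at most $2\,\mathrm{St}_H(S)$. Any forest of $G$ can be completed to a spanning tree at $b$-cost at most $OPT$, using edges of a minimum spanning tree.

**Literature Review** The deterministic two-level problem has constant-factor approximations (Balakrishnan et al., 1994). So does the two-stage robust Steiner tree problem, in which prices are inflated uniformly over the edges and each scenario may choose its own topology (Dhamdhere et al., 2005). Gupta et al. (2007) study a stochastic version with non-uniform inflation, again without a common topology.

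A universal Steiner tree (Jia et al., 2005) approximates every terminal set at once. Gupta et al. (2006) obtain ratio $O(\log^2n)$ in the metric setting, where the routes need not form a tree of $G$. For spanning trees of $G$, Busch et al. (2023) obtain $O(\log^7n)$. Our tree serves only the listed scenarios. The trees of Abraham and Neiman (2019) lose $O(\log n\log\log n)$ for each scenario in expectation, which does not bound the maximum.

In the Group Steiner Tree (GST) problem one seeks a cheapest rooted tree that meets each of $q$ given node sets. We use three results about it.

* **(A)** Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, GST has no polynomial-time $\log^{2-\varepsilon}(n+q)$-approximation for any fixed $\varepsilon>0$ (Halperin and Krauthgamer, 2003).
* **(B)** Given weighted groups and a budget $Z$, one can find in polynomial time a rooted tree of cost $O(Z\log n)$ that meets at least half as much group weight as any rooted tree of cost at most $Z$. This is Theorem 1(i) of the preprint of Belgi and Nutov (2026), which builds on Hajiaghayi and Yun (2026). In quasi-polynomial time it follows from Chekuri and Pál (2005).
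* **(C)** Suppose that $y\ge0$ gives capacity at least 1 to every cut separating $r$ from a whole group. Then a group Steiner tree of $a$-cost $O(\log^2n\log(2q))\,a\cdot y$ can be found in expected polynomial time (Garg et al., 2000; Fakcharoenphol et al., 2004).

## 2. Complexity of the RRTLND Problem

### 2.1 Scenario-Dependent Recovery Costs

**Theorem 1.** *The RRTLND problem has a $(2K+1)$-approximation algorithm. For every even $K\ge4$ it is NP-hard to approximate within a factor below $K/2$. When $K$ is part of the input, it is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$. Both lower bounds hold with only two distinct recovery cost vectors.*

*Proof.* Since $u\le\ell^k$, the tree $T^*[\bigcup_kP^k]$ has $a$-cost at most $K\cdot OPT$. Take for $Y$ a 2-approximate Steiner tree of $\bigcup_k P^k$ under $a$, and complete it to a spanning tree. This gives the upper bound.

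For the lower bound we use a two-path gadget of the kind known for disjoint paths with different costs (Li et al., 1992). Take a 3-CNF formula with $p$ variables and $q$ clauses in which every literal occurs. Create nodes $s_0,\dots,s_p$ and $t_0,\dots,t_q$, and one node for each occurrence of a literal. There are two edge sets.

* $E_1$ contains $\{r,s_0\}$ and, for each variable $i$, two paths from $s_{i-1}$ to $s_i$. One passes through its positive occurrences and the other through its negative occurrences.
* $E_2$ contains $\{r,t_0\}$ and joins each occurrence in clause $j$ to $t_{j-1}$ and $t_j$.

Take $J$ copies that share only $r$. Put $b=0$. Put $u=1$ on the edges at $r$ and $u=0$ elsewhere. Let $\ell^i$ equal $u$ on the copies of $E_i$ and $J$ on all other edges. Each copy has a scenario $\{r,s_p\}$ with costs $\ell^1$ and a scenario $\{r,t_q\}$ with costs $\ell^2$, so $K=2J$.

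If the formula is satisfiable, route the first scenario through false literals and the second through true ones. The paths meet only at $r$, so $OPT\le1$.

Conversely, suppose a solution costs less than $J$. Then some copy contains no edge of $Y$, and its two scenario paths use only $E_1$ and only $E_2$, respectively. Edge-disjoint root paths of a tree meet only at $r$. Making the literals on the first path false therefore satisfies the formula. The gap is $J=K/2$, which exceeds $n^{1-\varepsilon}$ when $J$ is a large enough power of the formula size. □

From now on all scenarios have the same recovery costs $\ell$.

### 2.2 Aligned Costs

**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, aligned instances have no polynomial-time $\log^{2-\varepsilon}N$-approximation for any fixed $\varepsilon>0$.*

*Proof.* Take a GST instance with integer costs $c$ and optimum $C>0$. By adding pendant edges of cost zero, we may assume that the groups are disjoint and avoid $r$. Let $J$ be the number of nodes plus the number of groups. By trying all powers of two, we may assume that we know $M$ with $C\le M<2C$.

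Take $J$ copies that share only $r$. On their edges, called *ordinary*, put $u_e=c_e$ and $\ell_e=\max\{c_e,J^2M\}$. For each group of each copy add a node $t$ and a scenario $\{r,t\}$. Join $t$ to all members of the group by *access* edges with $u_e=\ell_e=JM$. Let $b=\beta\ell$ for any $0\le\beta\le1/\ell(E)$. Upgrading an optimal group Steiner tree in each copy shows that $OPT\le3JM$. Also $N\le2J^2$.

Consider an $\alpha$-approximate solution with $\alpha\le J/6$. It costs at most $3\alpha JM<J^2M$, so no ordinary edge is ever recovered. Moreover, $Y$ has at most $3\alpha\le J/2$ access edges. Thus in at least $J/2$ copies it has none.

Fix such a copy. The tree path from a node $t$ to $r$ first reaches a member $w$ of its group. Its next edge is ordinary, because $w$ has only one access edge, and so this edge belongs to $Y$. Hence the part of $Y$ in this copy is a group Steiner tree. The cheapest of these trees costs at most $6\alpha M\le12\alpha C$. For $\alpha=\log^{2-\varepsilon}N$ and large $J$, this contradicts (A) with $\varepsilon/2$. □

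## 3. A Common Spanning Tree for All Scenarios

**Theorem 3.** *Let $G$ be a connected graph on $n$ nodes with lengths $\ell\ge0$, in which every node is within distance $R$ of $r$. Let $S_1,\dots,S_K$ be node sets containing $r$. In expected polynomial time one can find a spanning tree $T$ of $G$ such that*
$$\ell(T[S_k])\le O(\lambda(n))\,\mathrm{St}_G(S_k)+O(\log(nK))\,R\qquad\text{for all }k .$$

The proof occupies this section. Like Miller et al. (2013) and Filtser (2020), we cluster by random starting times. Like Busch et al. (2023), we use the fact that such a clustering tolerates small additive errors. The telescoping of volumes over scales comes from Fakcharoenphol et al. (2004), and the doubly exponential clock is in the spirit of Seymour (1995).

Our cluster centers are paths, called *trunks*, that lead toward the trunks of the next larger scale. Traveling along a trunk causes no detour, so errors do not multiply from scale to scale. However, each trunk is cut short by earlier ones, so the trunks are dependent. Inequality (5) below takes the place of independence.

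### 3.1 Preprocessing and Profiles

If $R=0$, a shortest-path tree suffices. Otherwise delete the edges longer than $2R$ and keep only the shortest of any parallel edges. This changes no distance. Put $\delta=R/n^2$ and replace each edge $e$ by a path of $\max\{1,\lceil\ell_e/\delta\rceil\}$ unit edges.

The new graph has $\nu=O(n^4)$ nodes, and its largest distance from $r$ is $R'=O(n^2)$. Replace $S_k$ by the node set of a subdivided 2-approximate Steiner tree. This is a connected set of at most $2\,\mathrm{St}_G(S_k)/\delta+n$ nodes. In any spanning tree of the new graph, the fully present original edges form a spanning tree of $G$. It therefore suffices to achieve
$$|T[S_k]|\le O(\lambda(\nu))\,|S_k|+O(\log(\nu K))\,R' \tag{1}$$
for connected sets $S_k$ in a graph with unit lengths and $\nu\ge4$ nodes. Here $|T[S_k]|$ counts edges. For the rest of §3, $d$ denotes distance in this graph.

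A *profile* $(h,A)$ consists of a nonempty set $A\subseteq V$ and a function $h:V\to\mathbb Z_{\ge0}$ with two properties. The function changes by at most 1 along each edge, and each $v\notin A$ has a neighbor where $h$ is smaller by 1. Fix one such neighbor for each $v\notin A$. Following these neighbors until $A$ is reached gives the *descent path* of $v$.

An *$A$-forest* $F$ assigns to each $v\notin A$ an adjacent parent, so that following parents always leads to $A$. This gives the *route* of $v$, which has length $\mathrm{len}(v)$ and last node $\mathrm{end}(v)$. Let $F[S]$ be the set of edges on routes from $S$. We say that $F$ has *error* $\eta\in\mathbb Z_{\ge0}$ for $(h,A)$ if
$$\mathrm{len}(v)\le h(v)-h(\mathrm{end}(v))+\eta\qquad\text{for all }v .$$
The descent paths form a forest with error 0. Every node $w$ satisfies $\mathrm{len}(w)\ge h(w)-h(\mathrm{end}(w))$. Hence, in a forest with error $\eta$,
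$$d(v,w)\le h(v)-h(w)+\eta\qquad\text{for every $w$ on the route of }v. \tag{2}$$

### 3.2 Trunks

**Algorithm 1** Trunks

*Input:* a profile $(h,A)$, a horizon $\tau$, and a set of *selected* pairs $(c,t)\in V\times\{0,\dots,\tau\}$.

1. Set $A'=A$ and $h'(v)=d(v,A)$ for all $v$.
2. For $t=0,\dots,\tau$, and for each $c\in V$ in a fixed order:
   * Let $\sigma(c,t)$ be the longest initial segment of the $(h,A)$-descent path of $c$ on which $h'>t$. It may be empty.
   * If $(c,t)$ is selected and $\sigma=\sigma(c,t)$ is nonempty, declare $\sigma$ a *trunk* with time $t_\sigma=t$. Add its nodes to $A'$, and replace each $h'(v)$ by $\min\{h'(v),\,t+d(v,\sigma)\}$.

At termination,
$$h'(v)=\min\Big\{d(v,A),\ \min_\sigma\big(t_\sigma+d(v,\sigma)\big)\Big\}, \tag{3}$$
so $(h',A')$ is a profile. The trunks are disjoint from each other and from $A$.

The *foot* of a trunk $\sigma$ is the node that follows it on its descent path. Just before $\sigma$ is created, the foot has $h'\le t_\sigma$ and its predecessor has $h'>t_\sigma$. All later updates use values at least $t_\sigma$. Hence the final $h'$ equals $t_\sigma$ both on $\sigma$ and at its foot.

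The next lemma turns a forest for the new profile into a forest for the old one. It inserts pieces of shortest paths only where a budget is violated, an idea familiar from Khuller et al. (1995).

**Lemma 1.** *Suppose that $h'\le\Delta$ for an integer $\Delta$, and let $F'$ be an $A'$-forest with error $\eta$ for $(h',A')$. In polynomial time one can build an $A$-forest $F$ with error $\eta^+=4\Delta+4\eta$ for $(h,A)$ such that, for every $S\subseteq V$,*
$$|F[S]|\le|F'[S]|+(\max h+\eta^+)\cdot\#\{\sigma:\ t_\sigma+d(v,\sigma)\le h'(v)+5\eta\ \text{ for some }v\in S\}.$$

*Proof.* Start from $F'$ and give each trunk node its $(h,A)$-descent neighbor as parent. Using the routes of $F'$, define labels
$$q(v)=2\,\mathrm{len}(v)+4h'(\mathrm{end}(v)).$$
Then $q\le4h'+4\eta$ everywhere and $q=4h'$ on $A'$.

Process the trunks in order of creation. For a trunk with time $t$, let $y_0,y_1,\dots$ be the $(h',A')$-descent path of its foot, so that $h'(y_i)=t-i$. Let $i^*$ be the first index $i$ with $q(y_i)\le4t-2i$. This inequality holds in each of the following cases:

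* $y_i\in A'$, since then $q(y_i)=4t-4i$;
* $i\ge2\eta$, since $q(y_i)\le4t-4i+4\eta$;
* $y_i$ was relabeled for an earlier trunk with time $\tilde t\le t$, since the rule below then gave it the label $2\tilde t+2h'(y_i)$.

For each $i<i^*$, make $y_{i+1}$ the parent of $y_i$ and lower $q(y_i)$ to $4t-2i$. Call these nodes the *tail* of the trunk. By the three cases, tails avoid $A'$, have at most $2\eta$ nodes, and are pairwise disjoint. Let $F$ be the final assignment of parents.

We claim that $h+q$ drops by at least 1 from each node to its parent. At a node that kept its $F'$-parent, and at a tail node, $q$ drops by at least 2 while $h$ rises by at most 1. At a trunk node, $h$ drops by 1. There $q$ does not rise, since it equals $4t$ on the trunk and is at most $4t$ at the foot. This proves the claim. So $F$ is an $A$-forest, and its error is at most $\max q\le\eta^+$.

Let $v\in S$. Its route in $F$ agrees with its route in $F'$ up to the first node $w$ on a trunk or tail, if there is one. Let $\sigma$ be the corresponding trunk, and apply (2) to $F'$. If $w\in\sigma$, we get $t_\sigma+d(v,\sigma)\le h'(v)+\eta$. If $w=y_i$ with $i<2\eta$, we get
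$$t_\sigma+d(v,\sigma)\le t_\sigma+\big(h'(v)-(t_\sigma-i)+\eta\big)+(i+1)\le h'(v)+5\eta .$$
So $\sigma$ is counted in the statement. A trunk together with its tail is a directed path of $F$. All routes that enter this path therefore continue within a single route, which has at most $\max h+\eta^+$ edges. □

### 3.3 Random Selection

Put
$$\kappa=\lceil\log_2(2\ln\nu)\rceil,\qquad\gamma=25(\kappa+1)2^\kappa .$$
Fix a scale $\omega=\gamma^i$ with $i\ge1$, and put $\Delta=(\kappa+1)\omega$ and $D=2\gamma\Delta$. Let $\mathrm{vol}(v,x)$ be the number of nodes within distance $x$ of $v$. Define $I(c,-1)=0$ and
$$I(c,t)=\frac{\exp(2^{t/\omega})}{\mathrm{vol}(c,2D)}\qquad\text{for }0\le t\le\tau=\kappa\omega .$$
Select each pair $(c,t)$ independently with probability $1-e^{-\iota(c,t)}$, where $\iota(c,t)=I(c,t)-I(c,t-1)$.

For each $k$, fix a walk $W_k$ with at most $2|S_k|$ entries that visits all of $S_k$. Sums over $W_k$ count repeated entries. Finally, let
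$$\hat g(v)=\ln\frac{\mathrm{vol}(v,4D)}{\mathrm{vol}(v,\omega/2)}+\ln\ln(8\nu).$$

**Lemma 2.** *Suppose that $h\le\gamma\Delta$. With probability at least $1/2$, Algorithm 1 ends with $h'\le\Delta$ and, for every $k$, the number of trunks $\sigma$ with $t_\sigma+d(v,\sigma)\le h'(v)+\omega/2^\kappa$ for some $v\in S_k$ is*
$$O\Big(\log K+\log\gamma+\frac{\log\gamma}{\omega}\sum_{w\in W_k}\hat g(w)\Big).$$

*Proof.* Define
$$g(v)=\ln\frac{\mathrm{vol}(v,3D)}{\mathrm{vol}(v,\omega)}+\ln\ln(8\nu),\qquad\varphi(v)=\lceil\log_2g(v)\rceil,\qquad s(v)=\frac{\omega}{2^{\varphi(v)}}.$$
Since $1<g(v)\le2\ln\nu$, we have $1\le\varphi(v)\le\kappa$. Thus $s(v)$ is an integer between $\omega/2^\kappa$ and $\omega/2$.

*Step 1: every node is reached early.* The sum of $I(c,\varphi(v)\omega)$ over the nodes $c$ within distance $\omega$ of $v$ is at least
$$\mathrm{vol}(v,\omega)\,e^{g(v)}/\mathrm{vol}(v,3D)=\ln(8\nu).$$
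So, except with probability $1/(8\nu)$, some pair $(c,t)$ with $d(c,v)\le\omega$ and $t\le\varphi(v)\omega$ is selected. Once that pair is processed we have $h'(c)\le t$, whether or not a trunk is created. Hence, with probability at least $7/8$,
$$h'(v)\le(\varphi(v)+1)\omega\le\Delta\qquad\text{for all }v. \tag{4}$$

*Step 2: sample points.* Fix $k$. Cut $W_k$ into consecutive blocks so that a block starting at $v$ has $s(v)$ entries, except that the last block may be shorter. Let $v_1,\dots,v_m$ be the starting nodes, and write $s_j=s(v_j)$ and $\varphi_j=\varphi(v_j)$.

An entry $w$ of block $j$ has $d(w,v_j)<s_j\le\omega/2$, so $\hat g(w)\ge g(v_j)>2^{\varphi_j-1}$. The values of $\hat g$ in a full block therefore sum to more than $\omega/2$. Hence
$$m\le1+\frac2\omega\sum_{w\in W_k}\hat g(w).$$

*Step 3: an inequality that holds for every outcome.* For $z\in\mathbb Z^m$, call a pair $(c,t)$ *$z$-relevant* if $\sigma(c,t)\neq\emptyset$ and
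$$t+d(v_j,\sigma(c,t))\le z_j\quad\text{for some }j .$$
Because $h'$ only decreases, $\sigma(c,t+1)\subseteq\sigma(c,t)$. So the relevant times of $c$ form an interval $\{0,\dots,\theta_c(z)\}$, with $\theta_c(z)=-1$ if there are none. Let $M(z)$ be the number of selected $z$-relevant pairs. Let
$$\Lambda(z)=\sum_cI(c,\theta_c(z)),$$
which is the sum of $\iota$ over all $z$-relevant pairs. With $s=(s_1,\dots,s_m)$, we claim that
$$\Lambda(z+4s)\le2^{32}\Lambda(z)+e^4m\qquad\text{if }z_j\le(\varphi_j+1)\omega\text{ for all }j. \tag{5}$$

Fix $c$ with $\theta=\theta_c(z+4s)\ge0$, and let $j$ witness the relevance of $(c,\theta)$. Then $\theta+d(v_j,\sigma(c,\theta))\le(\varphi_j+3)\omega$.

If $\theta\ge4s_j$, then $(c,\theta-4s_j)$ is $z$-relevant, because its segment contains $\sigma(c,\theta)$. Moreover,
$$\ln\frac{I(c,\theta)}{I(c,\theta-4s_j)}=2^{\theta/\omega}\big(1-2^{-4s_j/\omega}\big)\le2^{\varphi_j+3}\cdot\frac{4s_j}{\omega}\ln2=32\ln2 .$$
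These nodes $c$ contribute at most $2^{32}\Lambda(z)$ in total.

Suppose instead that $\theta<4s_j\le2\omega$. The descent path of $c$ has at most $\gamma\Delta$ edges, so $d(c,v_j)\le\gamma\Delta+(\kappa+3)\omega\le D$. Therefore
$$I(c,\theta)\le e^4/\mathrm{vol}(c,2D)\le e^4/\mathrm{vol}(v_j,D).$$
For each $j$ there are at most $\mathrm{vol}(v_j,D)$ such nodes $c$. This proves (5).

*Step 4: concentration.* Whether a pair is $z$-relevant is determined by the selections made before it is processed. Its own selection indicator $\xi$ is independent of those selections and satisfies
$$\mathbb E[(1-\xi)e^{\iota}]=1,\qquad\mathbb E[2^\xi e^{-\iota}]=(2-e^{-\iota})e^{-\iota}\le1 .$$
Multiplying these factors over the relevant pairs, in processing order, gives two supermartingales. For each fixed $z$ we obtain
$$\mathbb E\big[\mathbf 1\{M(z)=0\}\,e^{\Lambda(z)}\big]\le1,\qquad\mathbb E\big[2^{M(z)}e^{-\Lambda(z)}\big]\le1 .$$

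Let $\mathcal Z$ be the set of vectors in which each $z_j$ is a multiple of $s_j$ with $-s_j\le z_j<(\varphi_j+1)\omega$. Then $|\mathcal Z|\le\gamma^m$. Put $\zeta=m\ln\gamma+\ln(8K)$. By Markov's inequality and a union bound, with probability at least $1-1/(4K)$, every $z\in\mathcal Z$ satisfies
$$M(z)=0\ \Rightarrow\ \Lambda(z)\le\zeta,\qquad\text{and}\qquad M(z+4s)\ln2\le\Lambda(z+4s)+\zeta. \tag{6}$$
Thus (4), and (6) for all $k$, hold together with probability at least $5/8$. Assume that they do.

Let $z_j$ be the largest multiple of $s_j$ strictly below the final value $h'(v_j)$. Then $z\in\mathcal Z$ by (4), and $M(z)=0$ by (3). By (5) and (6), $M(z+4s)=O(\zeta)$.

Finally, let $\sigma$ be counted in the statement because of a node $v$ in block $j$. Both $d(v,v_j)$ and $\omega/2^\kappa$ are at most $s_j$. So
$$t_\sigma+d(v_j,\sigma)\le h'(v_j)+3s_j\le z_j+4s_j ,$$
and $\sigma$ is counted by $M(z+4s)$. The bound on $m$ from Step 2 completes the proof. □

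### 3.4 Combining the Scales

*Proof of Theorem 3.* Let $\omega_i,\Delta_i,D_i,\hat g_i$ be the quantities of §3.3 at scale $\gamma^i$. Let $L$ be the largest $i\ge1$ with $\Delta_i\le R'$, or $L=0$ if there is none.

Start with the profile $(h_{L+1},A_{L+1})=(d(\cdot,r),\{r\})$, for which $h_{L+1}\le\Delta_{L+1}$. For $i=L,\dots,1$, run Algorithm 1 on $(h_{i+1},A_{i+1})$ at scale $\omega_i$ to obtain $(h_i,A_i)$. The conclusion of Lemma 2 can be checked, so we repeat each run until it holds. In particular $h_i\le\Delta_i$, which is the hypothesis needed at the next scale.

Let $F_0$ be the descent forest of $(h_1,A_1)$. It has error $\eta_0=0$, and $|F_0[S_k]|\le\Delta_1|S_k|$. For $i=1,\dots,L$, Lemma 1 turns $F_{i-1}$ into an $A_{i+1}$-forest $F_i$ with error $\eta_i=4\Delta_i+4\eta_{i-1}$. The last forest $T=F_L$ is a spanning tree.

Since $\gamma\ge20$, induction gives $\eta_i\le5\Delta_i$. By the choice of $\gamma$,
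$$5\eta_{i-1}\le25(\kappa+1)\gamma^{i-1}=\omega_i/2^\kappa .$$
So Lemma 2 bounds the count in Lemma 1. Also $\max h_{i+1}+\eta_i\le6\min\{\Delta_{i+1},R'\}$, and these minima sum to $O(R')$ over $i\le L$. Using $\Delta_{i+1}/\omega_i=(\kappa+1)\gamma$, we get
$$|T[S_k]|\le\Delta_1|S_k|+O(\log K+\log\gamma)\,R'+O(\kappa\gamma\log\gamma)\sum_{w\in W_k}\sum_{i=1}^L\hat g_i(w).$$

We have $4D_i\le\omega_{i+2}/2$, so the volume ratios in $\hat g_i(w)$ telescope separately over odd and even $i$. Moreover, $\gamma^L\le\nu$ and $\gamma\ge\ln(8\nu)$. Hence
$$\sum_{i=1}^L\hat g_i(w)\le2\ln\nu+L\ln\ln(8\nu)\le3\ln\nu .$$
Since $\kappa\gamma\log\gamma=O(\log\nu\,(\log\log\nu)^3)$, this proves (1). □

## 4. The RRTLND Problem with Aligned Costs

The algorithm of Theorem 1 solves the case $OPT=0$, and otherwise locates $OPT$ within a factor $2K+1$. We may therefore assume that we know $Z$ with $OPT\le Z\le2\,OPT$. We try $O(\log K)$ values, abandon any run that fails or exceeds its stated number of rounds, and keep the best solution. Let $P=\bigcup_kP^k$.

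We first show that it suffices to find a good subgraph, which may contain cycles.

**Lemma 3.** *Let $Y$ be a tree containing $r$, and let $H\supseteq Y$ be a subgraph of $G$ in which $P$ is connected. In expected polynomial time one can find a tree $T_1$ containing $P$, with $Y\subseteq T_1\subseteq H$, such that*
$$\max_k\ell(T_1[P^k]\setminus Y)\le O(\lambda(N))\max_k\mathrm{St}_{H/Y}(P^k),\qquad\ell(T_1\setminus Y)\le O(\lambda(N))\,\mathrm{St}_{H/Y}(P).$$

*Proof.* Let $\rho$ be the largest distance from $r$ to a node of $P$ in $H/Y$. Then $\rho\le\max_k\mathrm{St}_{H/Y}(P^k)\le\mathrm{St}_{H/Y}(P)$. Let $G'$ be the subgraph of $H/Y$ induced by the nodes within distance $2\rho$ of $r$.

For $r\in S\subseteq P$, every edge of a metric minimum spanning tree of $S$ has length at most $\rho$. The corresponding paths lie in $G'$, so $\mathrm{St}_{G'}(S)\le2\,\mathrm{St}_{H/Y}(S)$. Apply Theorem 3 to $G'$ with $R=2\rho$ and the sets $P^1,\dots,P^K,P$. Keep the subtree that spans $P$, and expand $Y$. □

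The next lemma chooses the first-stage upgrades. It loses only a constant factor in the recovery budget, so its losses are added to those of Lemma 3 and not multiplied by them.

**Lemma 4.** *In polynomial time one can find a tree $Y$ containing $r$ with $a(Y)=O(Z\log^2N)$ and $\mathrm{St}_{G/Y}(P^k)\le4Z$ for all $k$.*

*Proof.* Let $d$ be the $\ell$-distance in $G$. Form the complete graph on $P^k$ and one extra node. Give an edge $\{v,w\}$ inside $P^k$ the weight $\min\{d(v,w),5Z\}$, and the edge from $v$ to the extra node the weight $\min\{d(v,Y),5Z\}$. Let $\Psi_k(Y)$ be the weight of a minimum spanning tree of this graph.

Doubling and shortcutting the components of $T^*[P^k]\setminus Y^*$ gives $\Psi_k(Y^*)\le2Z$. Conversely, if $\Psi_k(Y)\le4Z$, then no truncated edge is used, so $\mathrm{St}_{G/Y}(P^k)\le4Z$.

Let $\mathcal C_k(\theta)$ be the set of components obtained by joining the nodes of $P^k$ at distance at most $\theta$. Kruskal's algorithm gives
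$$\Psi_k(Y)=\int_0^{5Z}\#\{Q\in\mathcal C_k(\theta):d(Q,Y)>\theta\}\,d\theta .$$
The sets $\{v:d(v,Q)\le\theta\}$ change at only $O(n^2)$ values of $\theta$. So there is a polynomial family of weighted groups, independent of $Y$, such that $\Psi_k(Y)$ is the weight of the groups missed by $Y$.

Start with $Y=\{r\}$, and call $k$ *open* if $\Psi_k(Y)>4Z$. Let $\Phi$ be the total weight of the missed groups of open scenarios. The tree $Y^*$ meets at least half of this weight, and $a(Y^*)\le Z$. By (B) we find a rooted tree of $a$-cost $O(Z\log n)$ that meets at least a quarter of it. Replace $Y$ by a spanning tree of the union, and repeat.

Initially $\Phi\le5nKZ$, and $\Phi>4Z$ as long as some scenario is open. Hence $O(\log N)$ rounds suffice. □

**Theorem 4.** *Aligned RRTLND instances have an $O(\log^2N(\log\log N)^3)$-approximation algorithm with expected polynomial running time.*

*Proof.* Take $Y$ from Lemma 4, apply Lemma 3 with $H=G$, and complete $T_1$ to a spanning tree $T$. The worst recovery cost is $O(\lambda(N))Z$. The first-stage cost is at most $a(Y)+b(T_1\setminus Y)+OPT$. Since $b=\beta\ell$,
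$$b(T_1\setminus Y)\le O(\lambda(N))\,\beta\,\mathrm{St}_{G/Y}(P)\le O(\lambda(N))\,b(T^*).\qquad\square$$

## 5. The RRTLND Problem with Unrelated Costs

When $b$ and $\ell$ are unrelated, short recovery paths may be expensive to install. We therefore first select a subgraph $H$ that is affordable as a whole.

**Theorem 5.** *RRTLND instances with scenario-independent recovery costs have an $O(\log^4N(\log\log N)^3)$-approximation algorithm with expected polynomial running time.*

The algorithm works in rounds. It maintains $Y$, $H$ and sets $X_k$ of *representatives*. Initially $Y=H=\{r\}$ and $X_k=P^k\setminus\{r\}$. In each round, put $m=\max_k|X_k|$ and $D=32Z/m$, and call $k$ *active* if $|X_k|>m/2$. A *client* is a pair $(k,v)$ with $k$ active and $v\in X_k$.

### 5.1 A Linear Program for One Round

Each active scenario has its own weights $f_\pi\ge0$ on two kinds of paths. A *link* joins two of its clients, and both of them *own* it. A *feeder* runs from one client, its owner, to any node, its *tip*; it may have no edges. Let $\Pi_i$ be the set of paths owned by client $i$, and let $\partial U$ be the set of edges leaving $U$. We seek $f,x,y\ge0$ with $b\cdot x\le Z$, $a\cdot y\le Z$ and

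$$\sum_{\pi\in\Pi_i}f_\pi=1,\qquad\sum_{\pi\in\Pi_i:\,e\in\pi}f_\pi\le x_e\qquad\text{for all }i,\ e, \tag{7}$$

$$\sum_{i\text{ client of }k}\ \sum_{\pi\in\Pi_i}f_\pi\,\ell(\pi)\le2Z\qquad\text{for all active }k, \tag{8}$$

$$\sum_{\text{feeders }\pi\in\Pi_i\text{ with tip in }U}f_\pi\le y(\partial U)\qquad\text{for all }i,\ U\subseteq V\setminus\{r\}. \tag{9}$$

**Feasibility** Let $x$ and $y$ be the incidence vectors of $T^*$ and $Y^*$. Deleting the edges of $Y^*$ from $T^*[P^k]$ leaves components whose top nodes lie in $Y^*$. List the clients of each component in depth-first order. Give weight $1/2$ to the tree path between each two consecutive clients. Give weight $1/2$ to each of the feeders from the first and the last client to the top node, adding the weights if they coincide. All constraints then hold.

The system can be solved in polynomial time, using one arc flow per pair of endpoints and minimum-cut separation for (9). Flow decomposition gives polynomially many paths of positive weight, and we discard all other paths.

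**Choosing Paths** A path is *short* if $\ell(\pi)\le D$. A short path $\pi\in\Pi_i$ is *dear for $i$* if the short paths of $\Pi_i$ with $b$-cost at least $b(\pi)$ have total weight below $1/8$. The paths dear for $i$ have total weight below $1/8$. A short path is *good* if it is dear for none of its owners.

Count each path once per owner, so that scenario $k$ has total weight $|X_k|$. By (8), the paths that are not short have weight at most $m/16\le|X_k|/8$. The paths dear for some owner have weight at most $|X_k|/4$. So the good paths have weight at least $5|X_k|/8$, and at least half of the clients of $k$ own good paths of total weight at least $1/4$.

Each of these clients chooses a good link if it owns one. For each of the others, the tips of its good feeders form a group. By (9), the vector $4y$ satisfies the hypothesis of (C) for these groups. We obtain a rooted tree of $a$-cost $O(Z\log^3N)$ that meets them all, and we replace $Y$ by a spanning tree of the union. Each of those clients then chooses a good feeder whose tip lies in $Y$.

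### 5.2 Bundling the Chosen Paths

The following lemma combines region growing (Awerbuch and Peleg, 1990) with packings of centers at geometric price levels. Such packings appear in Berman and Coulston (1997) and, for two cost functions, in Gholami and Hajiaghayi (2026). The rounding theorem of the latter paper assumes a unit flow between the two ends of each request, which our chosen paths need not have.

**Lemma 5.** *In polynomial time one can find a subgraph of $b$-cost $O(Z\log^2N)$ with the following property. In it, the two ends of each chosen link are within $\ell$-distance $O(D\log N)$, and the owner of each chosen feeder is within that distance of $Y$.*

*Proof.* For $U\subseteq V$ put $\mu(U)=\sum_{v\in U}\sum_{e\ni v}b_ex_e$, so that $\mu(V)\le2Z$. Let $C_i(\xi)$ be the set of nodes reached from client $i$ by an initial segment, of $b$-cost below $\xi$, of a short path in $\Pi_i$.

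Suppose that $i$ owns a chosen path $\pi$ and $0<\xi\le b(\pi)$. Since $\pi$ is good, the short paths of $\Pi_i$ with cost at least $\xi$ have weight at least $1/8$. Each of them has edges of total cost at least $\xi$ incident with $C_i(\xi)$. By (7),
$$\mu(C_i(\xi))\ge\xi/8. \tag{10}$$
In particular, $b(\pi)\le16Z$.

Put $\xi_j=2^jZ/(nK)$. There are at most $nK$ chosen paths, so we can buy all those of cost below $\xi_0$ for at most $Z$. The others fall into $O(\log N)$ classes $\xi_j\le b(\pi)<2\xi_j$. Fix a class $j$. For a set $\mathcal Q$ of its paths, let $C(\mathcal Q)$ be the union of the sets $C_i(\xi_j)$ over their owners.

*Forming batches.* Pick a remaining path $\pi_0$ and let $\mathcal Q_0=\{\pi_0\}$. Let $\mathcal Q_{t+1}$ consist of the remaining paths $\pi$ for which $C(\{\pi\})$ meets $C(\mathcal Q_t)$. Stop at the first $t$ with
$$\mu(C(\mathcal Q_{t+1}))\le2\mu(C(\mathcal Q_t)).$$
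By (10), $t=O(\log N)$. Remove $\mathcal Q_{t+1}$ as a *batch* of mass $\mu_0=\mu(C(\mathcal Q_{t+1}))$, and repeat. The sets $C(\mathcal Q_t)$ of different batches are disjoint. So the masses in one class sum to at most $4Z$.

*Serving a batch.* Let $O_{-1}$ be the set of owners in the batch. For $p=0,\dots,j$, let $O_p$ be a maximal subset of $O_{p-1}$ whose sets $C_i(\xi_p)$ are pairwise disjoint. By (10), $|O_p|\le8\mu_0/\xi_p$.

Join each member of $O_{p-1}\setminus O_p$ to a member of $O_p$ by two intersecting initial segments. Such a connection has length at most $2D$ and cost below $2\xi_p$. For each $p\ge1$ these connections cost at most $32\mu_0$ in total. For $p=0$ they cost at most $4Z$, summed over all batches of all classes.

Next, join each member of $O_j$ to one fixed owner of $\pi_0$. By the construction of the batch, this takes $O(t+1)$ batch paths and initial segments, each of length at most $D$ and cost below $2\xi_j$. The total cost is $O(\mu_0\log N)$. If the batch contains a feeder, also buy one feeder, at cost below $2\xi_j\le16\mu_0$.

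Every owner in the batch is now within distance $O(D\log N)$ of the fixed owner. If the batch contains a feeder, every owner is also within distance $O(D\log N)$ of $Y$. Summing the costs over batches and classes gives $O(Z\log^2N)$. □

### 5.3 The Complete Algorithm

*Proof of Theorem 5.* In each round, add the subgraph of Lemma 5 to $H$. For each active $k$, let every client that chose a path point to the other end of its link, or to $Y$ if it chose a feeder. Delete all pointing nodes from $X_k$, except one on each directed cycle. Cycles have at least two nodes, so at least $|X_k|/4$ nodes are deleted.

From each deleted node, the pointers lead to a surviving representative or to $Y$. All pointers of scenario $k$ are realized in $H$ at total length $O(|X_k|D\log N)=O(Z\log N)$.

Each round reduces $m$ to at most $3m/4$, so all sets $X_k$ are empty after $O(\log n)$ rounds. Add $Y$ to $H$. Summing over the rounds gives
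$$a(Y)=O(Z\log^4N),\qquad b(H\setminus Y)=O(Z\log^3N),\qquad\mathrm{St}_{H/Y}(P^k)=O(Z\log^2N).$$
Apply Lemma 3 and complete $T_1$ to a spanning tree. The first-stage cost is $O(Z\log^4N)$, and the worst recovery cost is $O(\lambda(N)Z\log^2N)$. □

Theorems 4 and 5 also hold for the Steiner variant of Álvarez-Miranda et al. (2015), in which only a given set of customers containing $P$ must be spanned. One completes $T_1$ with edges of a 2-approximate Steiner tree of the customers under $b$.

## 6. Conclusions and Future Work

The approximability of the RRTLND problem depends sharply on its recovery costs. Two recovery cost vectors already make ratio $n^{1-\varepsilon}$ NP-hard, whereas a single vector allows a polylogarithmic ratio. For aligned costs the exponent of the logarithm is exactly 2, under the assumption of Theorem 2. The guarantees are asymptotic, the constants are large, and we have not tested the algorithms computationally.

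Two questions remain open. For unrelated scenario-independent costs, we have only placed the exponent between 2 and 4. Also, the lower bound of Theorem 2 uses upgrade costs that are not proportional to the recovery costs. A better ratio may therefore be possible when all three costs are proportional. Reducing $\lambda(n)$ in Theorem 3 to $\log^{1+o(1)}n$ would bear on both questions.

## References

I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM Journal on Computing*, 48(2), 2019.

E. Álvarez-Miranda, I. Ljubić, S. Raghavan, and P. Toth. The recoverable robust two-level network design problem. *INFORMS Journal on Computing*, 27(1), 2015.

B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

A. Balakrishnan, T. Magnanti, and P. Mirchandani. Modeling and heuristic worst-case performance analysis of the two-level network design problem. *Management Science*, 40(7), 1994.

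A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. In *STOC*, 1997.

C. Busch, D. Q. Chen, A. Filtser, D. Hathcock, D. E. Hershkowitz, and R. Rajaraman. One tree to rule them all: Poly-logarithmic universal Steiner tree. In *FOCS*, 2023.

C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh. How to pay, come what may: Approximation algorithms for demand-robust covering problems. In *FOCS*, 2005.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

A. Filtser. Scattering and sparse partitions, and their applications. In *ICALP*, 2020.

N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1), 2000.

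I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

A. Gupta, M. Hajiaghayi, and H. Räcke. Oblivious network design. In *SODA*, 2006.

A. Gupta, M. Hajiaghayi, and A. Kumar. Stochastic Steiner tree with non-uniform inflation. In *APPROX*, 2007.

M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005.

S. Khuller, B. Raghavachari, and N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 14, 1995.

C.-L. Li, S. T. McCormick, and D. Simchi-Levi. Finding disjoint paths with different path-costs: Complexity and algorithms. *Networks*, 22, 1992.

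C. Liebchen, M. Lübbecke, R. Möhring, and S. Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In *Robust and Online Large-Scale Optimization*, LNCS 5868, 2009.

G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15, 1995.
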